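# Learning from Corrupted Labels at the Clean-Label Rate by Over-parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse over-parameterization (SOP), due to Liu, Zhu, Qu and You, trains a model to zero loss on $N$ noisy labels and lets extra per-sample variables absorb the noise. Its recovery guarantee allows $O(\sqrt N)$ corruptions and requires a low-rank, incoherent model, which cannot overfit in the first place. We study models that can fit every labeling, and show that corruption costs them very little.

Suppose each label is handed to an adversary with probability $\eta<1/2$. For every kernel and every input distribution with nonsingular Gram matrices, SOP with suitable per-sample learning rates competes with any learner that receives $cN/\log N$ *clean* labels of its own choice. When the target is drawn from the kernel's Gaussian prior, the test error of SOP is within a constant factor of that learner's with probability 99%. A companion bound holds for every target of bounded norm. No label-independent choice of learning rates removes the logarithm.

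For wide two-layer ReLU networks on the sphere $\mathbb S^d$, SOP with a common rate attains the clean-label minimax rate $N^{-a/d}$ for targets of smoothness $a\le(d+1)/2$. Early stopping and ridge regularization are limited to $N^{-a/(2a+d)}$.

## 1 Introduction

An over-parameterized network can fit arbitrary labels [3], so training it to convergence memorizes any errors in the data. Early stopping [4] and ridge regularization [5] limit the damage by averaging wrong labels with correct ones. In doing so they discard the fact that most labels are exactly right.

Liu, Zhu, Qu and You [1] proposed to separate the errors instead. With the squared loss, their SOP method runs gradient descent from small $u,v\in\mathbb R^N$ on

$$
\frac12\sum_{i=1}^N\big(f(x_i;\theta)+u_i^2-v_i^2-y_i\big)^2. \tag{1}
$$

For a linearized network whose Jacobian has rank $r$ and coherence $\mu$, they prove recovery of $k$ corruptions when $k^2r<N/(4\mu)$. They point out that such a model cannot overfit as a network does, and leave the approximately low-rank case open.

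Once the Jacobian has full row rank, exact recovery is impossible, because the other labels do not determine an overwritten one. The natural benchmark is then what could have been learned without noise. *Can a model that is able to memorize every error learn as well from corrupted labels as from clean ones?*

**Overview of our method and contribution.** We show that it can, up to a logarithmic factor in the sample size. We give each pair $(u_i,v_i)$ its own learning rate, computed from the inputs so that all samples have equal leverage. Equal leverage lets the correct labels outvote the wrong ones. The same rates also adapt, sample by sample, to every low-dimensional approximation of the features. This second property allows a comparison with arbitrary clean-label learners.

Our contributions are as follows.

- *Every kernel.* We prove this comparison for test error, at every noise rate below $1/2$, with no rank, incoherence, moment or spectral assumption (Theorems 3.1 and 3.2). The logarithmic factor is optimal for SOP with label-independent rates (Proposition 3.6).
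- *ReLU networks.* For wide networks on the sphere, a common rate suffices and the logarithm disappears (Theorem 3.7). SOP then beats early stopping by a power of $N$.

## 2 Robust Regression with Label Noise

As in [1], we begin with a linearized network $f_\theta(x)=\langle\theta,\phi(x)\rangle$. The feature map $\phi$ takes values in a separable Hilbert space $\mathcal H$, for example $\phi(x)=\nabla_\theta f(x;\theta_0)\in\mathbb R^p$. Write $\mathcal K(x,x')=\langle\phi(x),\phi(x')\rangle$ and $\phi_i=\phi(x_i)$. Let $J$ be the Jacobian, with rows $\phi_i$, and let $K=JJ^\top$.

**Choice of the learning rates.** With a common rate, SOP implicitly minimizes a regularized $\ell_1$ loss. One corrupted sample with unusually large features can dominate this loss [6]. We therefore measure each residual on its own scale.

**Definition 2.1.** For $q\in(0,1)$, the *balanced scales* $\rho_1,\dots,\rho_N>0$ are the solution of

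$$
\rho_i^2=\langle\phi_i,A^{-1}\phi_i\rangle,\qquad A=I+q\sum_{j=1}^N\frac{\phi_j\phi_j^\top}{\rho_j^2}. \tag{2}
$$

This is a regularized Forster transform [7], or equivalently a regularized Tyler equation [8]. Proposition 3.4 shows that $\rho_i^2=qe^{-w_i}$, where $w\in\mathbb R^N$ minimizes the convex function

$$
\Gamma(w)=\log\det\big(I+\operatorname{diag}(e^{w})K\big)-q\sum_iw_i. \tag{3}
$$

**Algorithm 1 (Balanced SOP).** The inputs are the data, a noise margin $\delta=1-2\eta$, a norm bound $B$, a confidence parameter $t\ge1$, and small $\gamma,\tau>0$.

1. Compute the balanced scales with $q=\delta^2/\big(256(t+\log 2N)\big)$.
2. Set
$$
\lambda_i=\frac{B}{10\sqrt{tN}\,\rho_i},\qquad \alpha_i=\frac{\log(1/\gamma)}{2\lambda_i}. \tag{4}
$$
3. Start from $\theta=0$ and $u=v=\gamma\mathbf 1$. With residuals $r_i=f_\theta(x_i)+u_i^2-v_i^2-y_i$, iterate to convergence:
$$
\theta\leftarrow\theta-\tau J^\top r,\qquad u_i\leftarrow u_i(1-2\alpha_i\tau r_i),\qquad v_i\leftarrow v_i(1+2\alpha_i\tau r_i). \tag{5}
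$$

Step 3 is the iteration analyzed in [1], except that $\alpha$ now depends on $i$.

## 3 Theoretical Guarantees with Full-Rank Models

This section states the main results and then the steps behind them. All proofs are in the appendices.

### 3.1 Problem Setup & Main Result

**Problem setup.** The training inputs $x_1,\dots,x_N$ and the test input $x$ are independent draws from a distribution $\mathcal D$. Our only assumption on the model is *over-parameterization*: the features of these $N+1$ inputs are almost surely linearly independent. The labels are

$$
y_i=f_\star(x_i)+s_{\star i},\qquad \operatorname{supp}(s_\star)\subseteq\Omega. \tag{6}
$$

The set $\Omega$ is independent of the inputs and of $f_\star$, and contains each index independently with probability $\eta<1/2$. An adversary chooses $s_\star$ after seeing $f_\star$, $\Omega$ and the training inputs. This is Massart noise [6]. The corruptions may be unbounded. The adversary may also leave labels unchanged, so instance-dependent noise rates up to $\eta$ are included.

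We write $\hat f=f_{\hat\theta}$ for the output of SOP in the limit $\tau\to0$, then $\gamma\to0$. Section 3.2 shows that this limit exists, and that the next two theorems also hold for small positive $\gamma$ and $\tau$.

A *clean learner with budget $m$* knows $\phi$ and $\mathcal D$. It queries the exact value of $f_\star$ at $m$ inputs, chosen adaptively and possibly at random, and then outputs a predictor $g$. Its computation is unrestricted.

A *Gaussian target* is $f_\star(x)=\sum_k\theta_{\star k}\langle e_k,\phi(x)\rangle$, where $(e_k)$ is an orthonormal basis and the $\theta_{\star k}$ are independent standard Gaussians, independent of the inputs. This is the Gaussian process with covariance $\mathcal K$.

In both theorems, $c$ and $C$ are absolute constants, $\beta\in(0,1/2)$, and

$$
1\le m\le\frac{c\,\beta^2\delta^2N}{t+\log N}. \tag{7}
$$

**Theorem 3.1 (Main result).** *Let $f_\star$ be a Gaussian target, and run Algorithm 1 with $B=2\sqrt N$ and $t=\log(16/\beta)$. For every adversary and every clean learner with budget $m$,*

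$$
\mathbb P\left(|\hat f(x)-f_\star(x)|\le\frac{C\sqrt t}{\beta^2\delta}\,|g(x)-f_\star(x)|\right)\ge1-\beta.
$$

Thus $N$ labels, 49% of them corrupted, are worth order $N/\log N$ clean labels. The constants do not depend on the kernel, the dimension, the distribution or the size of the corruptions.

The underlying estimate needs no prior. For a subspace $V\subseteq\mathcal H$, put $\sigma_V(x)=\operatorname{dist}(\phi(x),V)$.

**Theorem 3.2 (Arbitrary targets).** *Fix a subspace $V$ of dimension at most $m$. With probability at least $1-2e^{-t}$ over the training inputs and $\Omega$, Algorithm 1 satisfies*

$$
\mathbb P_{x\sim\mathcal D}\left(|\hat f(x)-f_\star(x)|>\frac{C\sqrt t}{\beta\delta}\cdot\frac{B\,\sigma_V(x)}{\sqrt N}\right)\le\beta,
$$

*simultaneously for all $f_\star=f_{\theta_\star}$ with $\|\theta_\star\|\le B$ and all $s_\star$ supported on $\Omega$.*

The algorithm does not know $V$. Suppose the kernel has summable eigenvalues $\mu_1\ge\mu_2\ge\cdots$ under $\mathcal D$, and take $V$ to be the leading eigenspace. By Markov's inequality, for fixed $\beta,\delta,t$ the error on a $1-2\beta$ fraction of inputs is

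$$
O\Big(B\sqrt{\tfrac1N\textstyle\sum_{k>m}\mu_k}\Big).
$$

Spectral tails of this form govern worst-case recovery from *noiseless* samples [9, 10].

The proof has three steps.

- Gradient descent solves a weighted convex problem (Section 3.2).
- Its solution has small training error relative to the balanced scales, and these scales are mostly at most $2\sigma_V$ (Section 3.3).
- A uniform bound on errors divided by $\sigma_V$ transfers this to test inputs. If $V$ is spanned by the features of a clean learner's queries, then $\sigma_V$ is that learner's posterior standard deviation (Appendices A.4 and A.5).

### 3.2 Convergence & Implicit Weighted Regularization

Let $\hat\theta$ be the unique minimizer of

$$
F(\theta)=\frac12\|\theta\|^2+\sum_i\lambda_i|y_i-f_\theta(x_i)|. \tag{8}
$$

**Proposition 3.3.** *Let $K\succ0$, let $\lambda_i>0$ be arbitrary, and set $\alpha_i=\log(1/\gamma)/(2\lambda_i)$.*

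- **(Global convergence)** *For each $\gamma\in(0,1)$ and all small $\tau$, iteration (5) converges to a point $(\theta_\infty,u_\infty,v_\infty)$ with zero loss.*
- **(Implicit regularization)** $\lim_{\gamma\to0}\lim_{\tau\to0}\theta_\infty=\hat\theta$.

For equal weights and gradient flow, [1] identifies this limit assuming that it exists. The proofs of Theorems 3.1 and 3.2 use only $F\le\min F+B^2$. They therefore apply to $\theta_\infty$ once $\gamma$, and then $\tau$, are below thresholds determined by the inputs of Algorithm 1.

### 3.3 Recovery without Incoherence Conditions

Over-parameterization is what guarantees that balanced scales exist.

**Proposition 3.4.** *Let $K\succ0$ and $q\in(0,1)$. Then (2) has a unique solution, given by the minimizer of (3). It has the following properties.*

1. *For every subspace $V$ of dimension at most $m$, at most $4m/(3q)$ indices satisfy $\rho_i>2\sigma_V(x_i)$.*
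2. *The distance from $\phi_i$ to the span of the other features is at most $\rho_i/\sqrt{1-q}$.*

We next bound the error of the recovered noise $\hat s=y-J\hat\theta$.

**Proposition 3.5.** *Fix inputs with $K\succ0$, and take $q$ as in Algorithm 1. Each statement below holds with probability at least $1-e^{-t}$ over $\Omega$, simultaneously for all $\|\theta_\star\|\le B$ and all $s_\star$ supported on $\Omega$.*

- **(Balanced rates)** *With the weights (4),*
$$
\|\hat\theta-\theta_\star\|\le5B,\qquad \frac1N\sum_i\frac{|\hat s_i-s_{\star i}|}{\rho_i}\le\frac{60\sqrt t\,B}{\delta\sqrt N}.
$$
- **(Common rate)** *Let $J_r=U\Sigma W^\top$ be a rank-$r$ truncated SVD of $J$, with coherence $\mu=\frac Nr\max_i\|U^\top e_i\|^2$. If $\mu r\le qN$ and $\lambda_i=B/(10\sqrt t\,\|J-J_r\|_F)$ for all $i$, then*
$$
\|\hat s-s_\star\|_1\le\frac{60\sqrt t}{\delta}\,B\,\|J-J_r\|_F.
$$

The second statement answers the approximate low-rank question of [1] for noise at random locations. The first removes its structural assumptions altogether.

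**Necessity of the logarithm.** No other way of computing the rates from the inputs improves the dependence on $N$ in (7).

**Proposition 3.6.** *For each $\eta\in(0,1/2)$ there is $c_\eta>0$ with the following property. Let $m$ be sufficiently large, $m\le N\le c_\eta m\log m$, and $C'>0$. There are an over-parameterized model and a clean learner with budget $m$ such that, for every rule choosing $\lambda_i>0$ from the inputs, some adversary forces*

$$
\mathbb P\big(|\hat f(x)-f_\star(x)|>C'|g(x)-f_\star(x)|\big)\ge0.9
$$

*for a Gaussian target.*

### 3.4 Optimal Rates for Wide ReLU Networks

Let $\mathcal D$ be uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge2$. For even $M$, consider

$$
f(x;\theta)=\frac1{\sqrt M}\sum_{j=1}^M(-1)^j\big[\langle w_j,x\rangle+b_j\big]_+.
$$

Initialize $b_j=0$ and $w_{2j-1}=w_{2j}\sim\mathcal N(0,I)$, independently across pairs. Train all $(w_j,b_j)$ by gradient descent on (1) with step $\tau$, and update $u,v$ as in (5). The tangent kernel [11] is

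$$
\mathcal K(x,x')=\frac{(1+\langle x,x'\rangle)(\pi-\arccos\langle x,x'\rangle)}{2\pi}. \tag{9}
$$

Define $\|f\|_{H^a}^2=\sum_k(1+k)^{2a}\|\Pi_kf\|_{L^2}^2$, where $\Pi_k$ projects onto spherical harmonics of degree $k$.

**Theorem 3.7.** *Let $0<a\le(d+1)/2$ and $\|f_\star\|_{H^a}\le1$. Use the common weight $\lambda_i=N^{(1-a)/d}$, and let $\hat f$ solve (8) for the kernel (9).*

- **(Network limit)** *Fix a training set with distinct inputs and $\varepsilon>0$. Take $\gamma$ small, then $\tau$ small, then $M$ large. With probability at least $1-\varepsilon$ over the initialization, the loss (1) tends to zero and the limiting network is uniformly within $\varepsilon$ of $\hat f$.*
- **(Clean-label rate)** *For every adversary,*
$$
\mathbb E\|\hat f-f_\star\|_{L^1}\le C(d,\eta)\,N^{-a/d}.
$$

Here the learning rates do not depend on $\eta$.

**Optimality.** The rate cannot be improved even with clean labels. The unit ball of $H^a$ contains all signed sums of $2N$ disjoint smooth bumps with radius of order $N^{-1/d}$ and height of order $N^{-a/d}$. Any $N$ labels leave half of the signs unknown.

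**Comparison with early stopping.** In the kernel regime, early stopping and ridge regression are linear in $y$ when their tuning parameter does not depend on $y$. Let the adversary add independent random signs on $\Omega$. The error of a linear estimator at a point then has the form $b+\sum_ic_is_{\star i}$. Its fourth moment is at most $C_\eta$ times its squared second moment, so Hölder's inequality gives

$$
\mathbb E\Big|b+\sum_ic_is_{\star i}\Big|\ge c'_\eta\sqrt{b^2+\|c\|^2}.
$$

The square root bounds the same estimator's expected absolute error under standard Gaussian noise. Its worst-case $L^1$ risk is therefore at least a constant times the Gaussian minimax risk. By Assouad's lemma with bumps as above [12], this is at least of order $N^{-a/(2a+d)}$.

## 4 Related Work and Discussion

### 4.1 Prior Work on Implicit Regularization

The sparsity bias of $u\odot u-v\odot v$ is studied in [13, 14], and our potential in Appendix A.1 is the dual of the one in [14]. The use of learning-rate ratios as regularization weights comes from [1, 2]. Our passage from networks to kernels follows the activation-stability argument of [15]. Proposition 3.3 adapts these ideas. The new content of this paper is the statistical quality of the limit.

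### 4.2 Relationship to Existing Work on Label Noise

**Finite-dimensional models.** The closest work is that of Diakonikolas, Park and Tzamos [6]. They combine a Forster transform with $\ell_1$ regression to recover a $p$-dimensional linear function from $\tilde O(p^3)$ samples under Massart noise. We owe the idea of rescaling before $\ell_1$ regression to them. Their theorem needs more samples than parameters, whereas ours concerns $p>N$, including $p=\infty$. Chen and De [16] tolerate any fraction of random outliers below $1/2$ for Fourier-sparse functions.

**Kernels and smoothness classes.** Chen, Koehler, Moitra and Yau [17] give distribution-free guarantees that extend to bounded kernels. With exact inliers, their general root-mean-square bound is $\tilde O(N^{-1/4})$ whatever the spectrum. The bounds of Chinot [18] and of Hohage and Werner [19] for robust regularized estimators contain a power of the corrupted fraction, so they do not vanish at a constant noise rate. Du et al. [20] analyze local medians under contamination. These works also allow dense noise, and [18, 19] allow arbitrary corruption locations. We know of no earlier result matching clean-label learners for general kernels, or attaining the noiseless rate with a trained network under a constant noise rate.

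### 4.3 Leverage and Noiseless Recovery

The function (3) is a regularized form of Barthe's [21]. Lemma A.2 adapts Talagrand's argument for subspaces of $L_1$ [22] (see also [23]) by adding a term for the spectral tail. The trace estimate in Proposition 3.4 resembles those for ridge leverage scores [24]. For clean labels, the optimality of random points in Sobolev spaces without a logarithmic loss is due to Krieg and Sonnleitner [25].

### 4.4 Limitations and Future Directions

**Models and optimization.** Our results concern the squared loss in the kernel regime. They do not cover feature learning or the cross-entropy implementation in [1]. We give no efficient bounds on $\gamma$, $\tau$ or the width, although $\hat f$ can be computed directly from the convex problems (3) and (8).

**Modeling of label noise.** Random locations are essential. An adversary who picks the locations can overwrite an entire region of mass about $\eta$. An exceptional set in Theorem 3.1 is also unavoidable, since a clean learner may query a region that the training set misses.

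**Label-dependent rates.** Proposition 3.6 leaves open whether rates that adapt to the labels can remove the logarithm for every kernel.

## References

[1] S. Liu, Z. Zhu, Q. Qu, C. You. Robust training under label noise by over-parameterization. ICML, 2022.

[2] C. You, Z. Zhu, Q. Qu, Y. Ma. Robust recovery via implicit bias of discrepant learning rates for double over-parameterization. NeurIPS, 2020.

[3] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

[4] M. Li, M. Soltanolkotabi, S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS, 2020.

[5] W. Hu, Z. Li, D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. ICLR, 2020.

[6] I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. arXiv:2109.04623.

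[7] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci., 2002.

[8] E. Ollila, D. Tyler. Regularized M-estimators of scatter matrix. IEEE Trans. Signal Process., 2014.

[9] D. Krieg, M. Ullrich. Function values are enough for $L_2$-approximation. Found. Comput. Math., 2021.

[10] M. Dolbeault, D. Krieg, M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. Appl. Comput. Harmon. Anal., 2023.

[11] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[12] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] T. Vaškevičius, V. Kanade, P. Rebeschini. Implicit regularization for optimal sparse recovery. NeurIPS, 2019.

[14] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

[15] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.

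[16] X. Chen, A. De. Reconstruction under outliers for Fourier-sparse functions. arXiv:1907.04274.

[17] S. Chen, F. Koehler, A. Moitra, M. Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. arXiv:2010.04157.

[18] G. Chinot. ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. arXiv:1910.10923.

[19] T. Hohage, F. Werner. Convergence rates for inverse problems with impulsive noise. arXiv:1308.2536.

[20] S. Du, Y. Wang, S. Balakrishnan, P. Ravikumar, A. Singh. Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406.

[21] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. Invent. Math., 1998.

[22] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. Proc. Amer. Math. Soc., 1990.

[23] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

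[24] M. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA, 2017.

[25] D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. IMA J. Numer. Anal., 2024.

[26] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. JMLR, 2003.

[27] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[28] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

[29] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[30] A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS, 2019.

[31] F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

# Appendices

Appendix A treats general kernels, and Appendix B treats ReLU networks. Throughout, $\epsilon_i$ are independent uniform signs. We set $\xi_i=-1$ for $i\in\Omega$ and $\xi_i=1$ otherwise, so that $\mathbb E\xi_i=\delta$. We use three standard results.

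- **Contraction** [26]. For 1-Lipschitz functions $\chi_i$, vectors $z(h)\in\mathbb R^N$ and offsets $o(h)$,
$$
\mathbb E\sup_h\Big[o(h)+\sum_i\epsilon_i\chi_i(z_i(h))\Big]\le\mathbb E\sup_h\Big[o(h)+\sum_i\epsilon_iz_i(h)\Big].
$$
- **Convex concentration** [27, Theorem 6.10]. A convex $L$-Lipschitz function $Z$ of independent variables in $[-1,1]$ satisfies $\mathbb P(Z>\mathbb EZ+2L\sqrt{2t})\le e^{-t}$.
- **Uniform convergence** [28, Theorem 3.3]. For a class of $[0,1]$-valued functions, let $\mathfrak R=\mathbb E\sup_h\frac1N\sum_i\epsilon_ih(x_i)$. With probability at least $1-e^{-t}$, every population mean exceeds the corresponding sample mean by at most $2\mathfrak R+\sqrt{t/(2N)}$.

## A Proofs for General Kernels

### A.1 Proof of Proposition 3.3

We allow a small nonlinearity, which Appendix B will need. Let $\kappa>0$ be the smallest eigenvalue of $K$, and put $T=2\|y\|/\kappa$. Superscripts count iterations. Consider predictors $f^k$ with $f^0=0$, with $u,v$ updated by (5). Call the run *$\omega$-linear* if

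$$
\sup_x\Big|f^{k+1}(x)-f^k(x)+\tau\sum_i\mathcal K(x,x_i)r_i^k\Big|\le\omega\tau\|r^k\|
$$

whenever $\tau\sum_{j\le k}\|r^j\|\le T$. Let $\nu(\gamma)$ minimize the $\kappa$-strongly convex function

$$
\Phi(\nu)=\frac12\nu^\top K\nu+\sum_i\frac{\gamma^2}{2\alpha_i}\cosh(4\alpha_i\nu_i)-\langle y,\nu\rangle.
$$

**Lemma A.1.** *Fix the data, the weights and $\gamma$. For small $\tau$ and $\omega$, an $\omega$-linear run satisfies $\|r^k\|\le(1-\tau\kappa/2)^k\|y\|$. Moreover, $\nu=-\tau\sum_kr^k$ satisfies*

$$
\|\nu-\nu(\gamma)\|=O(\tau+\omega),\qquad \sup_x\Big|f^\infty(x)-\sum_i\mathcal K(x,x_i)\nu_i\Big|\le\omega T.
$$

*Proof.* We have $r^0=-y$. Suppose the residual bound holds up to step $k$, so that $\tau\sum_{j\le k}\|r^j\|\le T$. If $4\tau\|y\|\max_i\alpha_i\le1$, all factors in (5) so far lie in $[1/2,3/2]$, and $0<u_i,v_i\le\gamma e^{2\alpha_iT}$.

The next step changes $u_i^2-v_i^2$ by $-\tau d_ir_i$, where

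$$
d_i=4\alpha_i\big[u_i^2(1-\alpha_i\tau r_i)+v_i^2(1+\alpha_i\tau r_i)\big].
$$

These numbers are nonnegative and bounded independently of $k$ and $\tau$. For small $\tau$ we thus have $\|I-\tau(K+\operatorname{diag}(d_i))\|\le1-\tau\kappa$, and so

$$
\|r^{k+1}\|\le(1-\tau\kappa+\sqrt N\omega\tau)\|r^k\|.
$$

The induction closes when $\sqrt N\omega\le\kappa/2$. Summing the increments proves convergence and the bound on $f^\infty$.

Since $\tau^2\sum_k\|r^k\|^2\le\tau T\|y\|$, taking logarithms in (5) gives

$$
u_i^\infty=\gamma e^{2\alpha_i\nu_i+O(\tau)},\qquad v_i^\infty=\gamma e^{-2\alpha_i\nu_i+O(\tau)}.
$$

The limiting residual is zero and $\|\nu\|\le T$, so $\nabla\Phi(\nu)=O(\tau+\omega)$. Strong convexity gives the remaining bound. ∎

*Proof of Proposition 3.3.* The linear model is $0$-linear and has $\theta_\infty=J^\top\nu$. It remains to show that $J^\top\nu(\gamma)\to\hat\theta$.

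Strong convexity gives $\|\nu(\gamma)\|\le\|y\|/\kappa$, so $s(\gamma)=y-K\nu(\gamma)$ is bounded. The equation $\nabla\Phi=0$ reads

$$
\nu_i(\gamma)=\lambda_i\,\frac{\operatorname{arcsinh}\big(s_i(\gamma)/(2\gamma^2)\big)}{2\log(1/\gamma)}.
$$

Every limit point $(\nu,s)$ as $\gamma\to0$ therefore has $|\nu_i|\le\lambda_i$, with $\nu_i=\lambda_i\operatorname{sign}(s_i)$ whenever $s_i\ne0$. These are the optimality conditions of (8) at $J^\top\nu$. The minimizer is unique, which proves the claim. ∎

### A.2 Proof of Proposition 3.4

**Existence.** Expanding the determinant in principal minors gives

$$
\Gamma(w)=\log\sum_{S\subseteq[N]}\det(K_S)\,e^{\sum_{i\in S}w_i}-q\sum_iw_i.
$$

Every minor is positive. The Hessian is thus the covariance matrix of a distribution with full support on $\{0,1\}^N$, so $\Gamma$ is strictly convex. Keeping only the term $S=\{i:w_i>0\}$ shows that

$$
\Gamma(w)\ge\min_S\log\det K_S+\min(q,1-q)\|w\|_1.
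$$

Hence $\Gamma$ has exactly one stationary point. With $A=I+\sum_je^{w_j}\phi_j\phi_j^\top$, stationarity means $e^{w_i}\langle\phi_i,A^{-1}\phi_i\rangle=q$. This is (2) under the substitution $\rho_i^2=qe^{-w_i}$.

**Property 1.** Put $a_i=\sqrt q\,A^{-1/2}\phi_i/\rho_i$. Then $\|a_i\|^2=q$ and $\sum_ia_ia_i^\top=I-A^{-1}\preceq I$. The orthogonal projection $P$ onto $A^{-1/2}V$ therefore satisfies $\sum_i\|Pa_i\|^2\le m$.

Since $A^{-1/2}$ is a contraction,

$$
\|(I-P)a_i\|\le\sqrt q\,\sigma_V(x_i)/\rho_i.
$$

If $\rho_i>2\sigma_V(x_i)$, then $\|Pa_i\|^2\ge3q/4$. At most $4m/(3q)$ indices can have this property.

**Property 2.** Let $\ell$ be the distance in question. Let $h$ be the unit vector along the component of $\phi_i$ orthogonal to the other features. By Cauchy–Schwarz,

$$
\ell^2=\langle\phi_i,h\rangle^2\le\rho_i^2\langle h,Ah\rangle=\rho_i^2+q\ell^2.\qquad∎
$$

### A.3 Proof of Proposition 3.5

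The following lemma replaces the null space property used in [1].

**Lemma A.2.** *Let $\Psi=\operatorname{diag}(\lambda_i)J$, and take $q$ as in Algorithm 1. Suppose a symmetric matrix $H$ has columns of norm at most $\sqrt q$ and satisfies $\|(I-H)\Psi\|_F\le B/(10\sqrt t)$. With probability at least $1-e^{-t}$, every $\Delta\in\mathcal H$ satisfies*

$$
\sum_i\xi_i|(\Psi\Delta)_i|\ge\frac\delta2\|\Psi\Delta\|_1-B\|\Delta\|.
$$

*Proof.* Define

$$
\mathcal T=\{\Psi\Delta:\|\Psi\Delta\|_1\le2/\delta,\ \|\Delta\|\le1/B\},\qquad Z=\sup_{z\in\mathcal T}\sum_i(\delta-\xi_i)|z_i|.
$$

By homogeneity, it suffices to show that $Z\le1$. For $z\in\mathcal T$, the decomposition $z=Hz+(I-H)\Psi\Delta$ gives

$$
\langle\epsilon,z\rangle\le\frac2\delta\|H\epsilon\|_\infty+\frac1B\|\Psi^\top(I-H)\epsilon\|,\qquad \|z\|_2\le L:=\frac{2\sqrt q}\delta+\frac1{10\sqrt t}.
$$

Each entry of $H\epsilon$ is sub-Gaussian with variance proxy $q$, so $\mathbb E\|H\epsilon\|_\infty\le\sqrt{2q\log2N}$. Also $\mathbb E\|\Psi^\top(I-H)\epsilon\|\le\|(I-H)\Psi\|_F$. Symmetrization and contraction yield

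$$
\mathbb EZ\le2\,\mathbb E\sup_{z\in\mathcal T}\langle\epsilon,z\rangle\le\frac4\delta\sqrt{2q\log2N}+\frac15.
$$

The function $Z$ is convex and $L$-Lipschitz in $\xi$. Hence, with probability at least $1-e^{-t}$,

$$
Z\le\frac{4\sqrt{2q}}\delta\big(\sqrt{\log2N}+\sqrt t\big)+\frac{1+\sqrt2}5\le\frac12+\frac{1+\sqrt2}5<1.\qquad∎
$$

*Proof of Proposition 3.5.* We first construct $H$ in each case.

For balanced rates, put $G=\operatorname{diag}(\sqrt q/\rho_i)J$, so that $A=I+G^\top G$. Take $H=GA^{-1}G^\top$. Then $0\preceq H\preceq I$, and so $(H^2)_{ii}\le H_{ii}=q$. Moreover, $(I-H)G=GA^{-1}$, and $\Psi$ is a scalar multiple of $G$. Therefore

$$
\|(I-H)\Psi\|_F^2=\sum_i\lambda_i^2\|A^{-1}\phi_i\|^2\le\sum_i\lambda_i^2\rho_i^2=\frac{B^2}{100t}.
$$

For a common rate, take $H=UU^\top$. Its squared column norms are at most $\mu r/N\le q$, and $(I-H)J=J-J_r$. Lemma A.2 thus applies in both cases.

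Now let $\theta=\theta_\star+\Delta$ be any point with $F(\theta)\le\min F+B^2$. Compared with $\theta_\star$, the $i$th loss term increases by $|(\Psi\Delta)_i|$ if $i\notin\Omega$. It decreases by at most that amount if $i\in\Omega$. Consequently

$$
B^2\ge F(\theta)-F(\theta_\star)\ge\frac12\|\Delta\|^2-2B\|\Delta\|+\frac\delta2\|\Psi\Delta\|_1.
$$

It follows that $\|\Delta\|\le5B$ and $\|\Psi\Delta\|_1\le6B^2/\delta$. Since $y-J\theta-s_\star=-J\Delta$, substituting the weights proves both statements. ∎

### A.4 Proof of Theorem 3.2

Over-parameterization implies $\sigma_V(x)>0$ almost surely. Otherwise, all $N+1$ features would lie in $V$ with positive probability.

**Lemma A.3.** *Fix $b,\kappa>0$ and $N\ge2$. With probability at least $1-e^{-t}$, every $\|\Delta\|\le b$ satisfies*

$$
\mathbb P_x\big(|f_\Delta(x)|>2\kappa\sigma_V(x)\big)\le\frac{\#\{i:|f_\Delta(x_i)|>\kappa\sigma_V(x_i)\}}N+\frac{2b}{\kappa\sqrt N}+C\sqrt{\frac{m\log N+t}N}.
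$$

*Proof.* We may assume $b/\kappa\le\sqrt N$, since otherwise the claim is trivial. The function $\chi(z)=\min\{1,(|z|-1)_+\}$ lies between the indicators of $|z|>2$ and $|z|>1$. It therefore suffices to bound the Rademacher complexity of the functions $\chi(f_\Delta/(\kappa\sigma_V))$.

Fix the inputs, and write $f_\Delta(x_i)/(\kappa\sigma_V(x_i))=p_i+h_i$, where

$$
p_i=\frac{\langle P_V\Delta,\phi_i\rangle}{\kappa\sigma_V(x_i)},\qquad h_i=\frac{\langle\Delta,n_i\rangle}\kappa,\qquad n_i=\frac{P_{V^\perp}\phi_i}{\sigma_V(x_i)}.
$$

The $n_i$ are unit vectors, so $|h_i|\le\sqrt N$. Clipping $p_i$ to $[-\sqrt N-2,\sqrt N+2]$ thus leaves $\chi(p_i+h_i)$ unchanged.

Round the clipped values to a grid of mesh at most $N^{-1/2}$ with $O(N)$ points. The rounded vector $\bar p$ is determined by the position of $P_V\Delta$ relative to $O(N^2)$ hyperplanes in $V$. It therefore takes at most $(CN^2)^m$ values.

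For each value, define

$$
Y_{\bar p}=\sup_{\|\Delta\|\le b}\frac1N\sum_i\epsilon_i\chi(\bar p_i+h_i).
$$

By contraction, $\mathbb EY_{\bar p}\le\frac b{\kappa N}\mathbb E\|\sum_i\epsilon_in_i\|\le b/(\kappa\sqrt N)$. By bounded differences, $Y_{\bar p}-\mathbb EY_{\bar p}$ is sub-Gaussian with variance proxy $1/N$. Taking the maximum over $\bar p$ and adding the rounding error gives

$$
\mathfrak R\le\frac b{\kappa\sqrt N}+\sqrt{\frac{2m\log(CN^2)}N}+\frac1{\sqrt N}.
$$

Uniform convergence completes the proof. ∎

*Proof of Theorem 3.2.* Take $b=5B$ and $\kappa=260\sqrt t\,B/(\beta\delta\sqrt N)$. Work on the events of Proposition 3.5 and Lemma A.3, and put $\Delta=\hat\theta-\theta_\star$.

If $|f_\Delta(x_i)|>\kappa\sigma_V(x_i)$, then either $\rho_i>2\sigma_V(x_i)$ or $|f_\Delta(x_i)|/\rho_i>\kappa/2$. Proposition 3.4 bounds the fraction of indices of the first kind by $4m/(3qN)$. Proposition 3.5 and Markov's inequality bound the fraction of the second kind by $120\beta/260$. Also, $2b/(\kappa\sqrt N)\le10\beta/260$. Hence

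$$
\mathbb P_x\big(|f_\Delta(x)|>2\kappa\sigma_V(x)\big)\le\frac\beta2+\frac{4m}{3qN}+C\sqrt{\frac{m\log N+t}N}.
$$

This is at most $\beta$ when the constant in (7) is small. Neither event depends on $\theta_\star$ or $s_\star$. ∎

### A.5 Proof of Theorem 3.1

Let $V$ be the span of the features queried by the clean learner. It is independent of the training inputs, of $\Omega$ and of $x$. Put $y_\star=(f_\star(x_i))_i$ and $\bar\theta=J^\top K^{-1}y_\star$, so that $y=J\bar\theta+s_\star$. We combine five estimates.

1. Given the inputs, $\|\bar\theta\|^2=y_\star^\top K^{-1}y_\star$ has the $\chi_N^2$ distribution. Thus $\|\bar\theta\|\le B$, except with probability $e^{-N/2}$.

2. Condition on $V$ and apply Theorem 3.2 with $\beta/4$. Its conclusion is uniform in the target, so it applies to $\bar\theta$ on the first event. Outside a further event of probability $2e^{-t}+\beta/4$,
$$
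|\hat f(x)-f_{\bar\theta}(x)|\le\frac{C\sqrt t}{\beta\delta}\,\sigma_V(x).
$$

3. Let $\ell(x)$ be the distance from $\phi(x)$ to the span of the training features. Given all the inputs, $f_\star(x)-f_{\bar\theta}(x)$ is a centered Gaussian with variance $\ell(x)^2$. Its absolute value is at most $\sqrt{2t}\,\ell(x)$, except with probability $2e^{-t}$.

4. Apply both parts of Proposition 3.4, with $q=3/4$, to all $N+1$ inputs. At most $2m$ of their features are farther than $4\sigma_V$ from the span of the others. The inputs are exchangeable given $V$, so $\ell(x)\le4\sigma_V(x)$ except with probability $2m/N$.

5. Condition on the learner's randomness and on its answers, one at a time. Each query is determined by the preceding information, so ordinary Gaussian conditioning applies at every step. Given the full transcript and $x$, the value $f_\star(x)$ is therefore Gaussian with variance $\sigma_V(x)^2$, while $g(x)$ is fixed. Bounding the Gaussian density gives
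$$
|g(x)-f_\star(x)|\ge\frac\beta4\,\sigma_V(x),
$$
except with probability $\beta/4$.

The first four estimates give $|\hat f(x)-f_\star(x)|\le C\sqrt t\,\sigma_V(x)/(\beta\delta)$. The fifth turns this into the claimed comparison. Since $4e^{-t}=\beta/4$, the total failure probability is at most $3\beta/4+e^{-N/2}+2m/N$. By (7), this is at most $\beta$. ∎

### A.6 Proof of Proposition 3.6

**The model.** Let $x=(b,\zeta,\zeta')$ have independent components, with $b$ uniform on $[m]$, $\zeta\sim\mathcal N(0,I_m)$ and $\zeta'\sim\mathcal N(0,I_{N+1})$. Define

$$
\phi(x)=(e_b+\varepsilon\zeta,\ \varepsilon^2\zeta').
$$

The last component makes the model over-parameterized. Write parameters as $\theta=(\theta^{(1)},\theta^{(2)})$. By querying $(b,0,0)$ for each $b$, a clean learner obtains $\theta_\star^{(1)}$ and achieves error $\varepsilon^2|\langle\zeta',\theta_\star^{(2)}\rangle|$.

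**Corrupted blocks.** Group the samples into blocks by their value of $b$. Put $L=\log m/(10\log(1/\eta))$. For small $c_\eta$, a given block has more than $L$ samples with probability at most $(eN/(mL))^L\le m^{-2}$. We may therefore assume that no block does.

Call a block *lost* if all its samples lie in $\Omega$. Given the inputs, blocks are lost independently, each with probability at least $\eta^L=m^{-1/10}$.

Order the blocks by their total weights $\sum\lambda_i$, written $\Lambda_1\ge\dots\ge\Lambda_m$. This order depends only on the inputs. With $k=\lceil\sqrt m\rceil$, call the first $k$ blocks *top*, those from $k+1$ to $\lfloor m/2\rfloor$ *middle*, and the rest *bottom*. At least $m/L$ blocks are nonempty, so $\Lambda_k>0$.

With probability $1-o(1)$ as $m\to\infty$, some top block is lost and more than $kL$ middle blocks are lost. Let $I$ be the set of samples in top blocks, so that $|I|\le kL$. Choose a set $S$ of $|I|+1$ blocks as follows.

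- **Case 1:** $\Lambda_{\lfloor m/2\rfloor}>\sqrt\varepsilon\Lambda_k$. Take lost middle blocks.
- **Case 2:** otherwise. Take one lost top block and $|I|$ bottom blocks.

**A descent direction.** Let $h\in\mathbb R^m$ be a unit vector supported on $S$ and orthogonal to $\zeta_i$ for all $i\in I$. Almost surely, $h$ is unique up to sign, its entries on $S$ are nonzero, and $\langle h,\theta_\star^{(1)}\rangle\ne0$. Choose the sign that makes this inner product negative.

There are only finitely many possible pairs $(I,S)$. Hence a single random variable $\kappa\in(0,1/2]$, depending on neither $\varepsilon$ nor the rule, bounds all these entries and inner products from below in absolute value.

Put $z_i=h_{b_i}+\varepsilon\langle\zeta_i,h\rangle$. The second term vanishes on $I$, so

$$
\sum_i\xi_i\lambda_i|z_i|\le\sum_i\xi_i\lambda_i|h_{b_i}|+\varepsilon m\Lambda_k\max_i\|\zeta_i\|.
$$

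The sum on the right is at most $-\kappa\sqrt\varepsilon\Lambda_k$ in Case 1, and at most $(-\kappa+m\sqrt\varepsilon)\Lambda_k$ in Case 2. Outside an event whose probability tends to zero with $\varepsilon$, uniformly over rules, we therefore have

$$
\sum_i\xi_i\lambda_i|z_i|<0,\qquad \varepsilon\max_i\|(\zeta_i,\zeta_i')\|\le1.
$$

**The adversary.** Set $s_{\star i}=\operatorname{sign}(z_i)$ on $\Omega$. Write $\Delta=\hat\theta-\theta_\star$ and $\tilde\Delta=(\Delta^{(1)},\varepsilon\Delta^{(2)})$, so that

$$
f_\Delta(x)=\Delta_b^{(1)}+\varepsilon\langle(\zeta,\zeta'),\tilde\Delta\rangle.
$$

Suppose $\|\tilde\Delta\|<\kappa$. Then $|f_\Delta(x_i)|<1$, so $y_i-\hat f(x_i)$ has the sign of $z_i$ whenever $i\in\Omega$ and $z_i\ne0$. The directional derivative of $F$ at $\hat\theta$ along $(h,0)$ is thus at most

$$
\langle\theta_\star^{(1)}+\Delta^{(1)},h\rangle+\sum_i\xi_i\lambda_i|z_i|<0.
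$$

This contradicts optimality, so $\|\tilde\Delta\|\ge\kappa$.

Given the target, the training set and the test block, the test error of SOP is Gaussian with standard deviation at least $\varepsilon\kappa$. The clean learner's error is $\varepsilon^2$ times a variable whose law does not depend on $\varepsilon$. Taking $m$ large and then $\varepsilon$ small proves the claim for all rules at once. ∎

## B Proofs for Wide ReLU Networks

### B.1 The Kernel and the Network Limit

On $\mathbb S^d$, the kernel $(\pi-\arccos\langle x,x'\rangle)/(2\pi)$ has eigenvalue $\mu_k$ on harmonics of degree $k$. Here $\mu_0>0$, $\mu_k=0$ for even $k\ge2$, and $\mu_k\asymp k^{-(d+1)}$ for odd $k$ [29, Appendix D]. By the Gegenbauer recurrence, as in [30], the eigenvalues of (9) are

$$
\mu_k+\frac{k\mu_{k-1}+(k+d-1)\mu_{k+1}}{2k+d-1}\asymp(1+k)^{-(d+1)},
$$

with $\mu_{-1}=0$. Its reproducing kernel Hilbert space $\mathcal H$ is therefore $H^{a_0}$, where $a_0=(d+1)/2$, with an equivalent norm. This space contains all smooth functions, so $K\succ0$ for distinct inputs.

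*Proof of the network limit in Theorem 3.7.* We verify $\omega$-linearity. The paired initialization gives $f^0=0$. Step $k$ moves each $(w_j,b_j)$ by at most $\tau\sqrt{2N/M}\|r^k\|$. While $\tau\sum_{l\le k}\|r^l\|\le T$, every preactivation thus stays within $2T\sqrt{N/M}$ of its initial value.

Call a neuron *unstable at $x$* if its initial preactivation there has absolute value at most this bound. Let $\pi_M$ be the supremum over $x$ of the fraction of unstable neurons. Let $\mathcal K_M$ be the tangent kernel at initialization. Slabs and intersections of two halfspaces are VC classes, so the uniform law of large numbers gives $\pi_M\to0$ and $\sup|\mathcal K_M-\mathcal K|\to0$ in probability.

A neuron that is stable at $x,x_1,\dots,x_N$ contributes exactly its linearized increment to $f^{k+1}(x)-f^k(x)$. For any other neuron, both the true and the linearized increment are at most $2\tau\sqrt N\|r^k\|/M$ in absolute value. The run is therefore $\omega$-linear with

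$$
\omega=4\sqrt N(N+1)\pi_M+\sqrt N\sup|\mathcal K_M-\mathcal K|,
$$

which tends to zero in probability. The claim follows from Lemma A.1, the limit $J^\top\nu(\gamma)\to\hat\theta$, and the boundedness of $\mathcal K$. ∎

### B.2 The Clean-Label Rate

Constants in this section depend on $d$ and $\delta$. The logarithm in Lemma A.2 comes from a maximum over all samples. The next lemma avoids it by truncating the noise separately at each frequency scale.

**Lemma B.1.** *There is a random variable $Y\ge0$ with $\mathbb EY^2\le CN^{-2a_0/d}$ such that every $h\in\mathcal H$ satisfies*

$$
\frac2N\sum_i\epsilon_ih(x_i)\le\frac\delta2\|h\|_{L^1}+Y\|h\|_{\mathcal H}.
$$

*Proof.* Take a smooth cutoff $\chi$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. The operators $Q_j=\sum_k\chi(k/2^j)\Pi_k$ are uniformly bounded on $L^1$ [31, Section 2.6]. Put $D_0=Q_0$ and $D_j=Q_j-Q_{j-1}$. Then $h=\sum_jD_jh$ in $\mathcal H$, hence uniformly, and

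$$
\|D_jh\|_{L^1}\le C_1\|h\|_{L^1},\qquad \|D_jh\|_{L^2}\le C_12^{-ja_0}\|h\|_{\mathcal H}.
$$

Let $L_j$ be the $L^2$ reproducing kernel of spherical polynomials of degree at most $2^{j+1}$. Their dimension is $n_j\asymp2^{jd}$. Rotation invariance gives $|L_j|\le n_j$ and $\|L_j(x,\cdot)\|_{L^2}^2=n_j$. Define

$$
G_j(x)=\frac2N\sum_i\epsilon_iL_j(x,x_i),\qquad \vartheta_j=\frac{n_j}N.
$$

The summands are independent, centered and bounded by $2\vartheta_j$, and $\mathbb EG_j(x)^2=4\vartheta_j$. When $\vartheta_j\le1$, Rosenthal's inequality gives $\mathbb EG_j(x)^8\le C(\vartheta_j^4+\vartheta_j^7)\le C\vartheta_j^4$.

Set $b_j=c_0\vartheta_j^{1/4}$ if $\vartheta_j\le1$, and $b_j=0$ otherwise. The $\vartheta_j$ grow geometrically, so we can choose $c_0=c_0(d,\delta)>0$ with $C_1\sum_jb_j\le\delta/2$. With $R_j=\|(|G_j|-b_j)_+\|_{L^2}$,

$$
\frac2N\sum_i\epsilon_iD_jh(x_i)=\int G_j\,D_jh\;d\mathcal D\le b_j\|D_jh\|_{L^1}+R_j\|D_jh\|_{L^2}.
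$$

Summing over $j$ proves the inequality with $Y=C_1\sum_j2^{-ja_0}R_j$.

If $\vartheta_j\le1$, then $\mathbb ER_j^2\le C\vartheta_j^4/b_j^6\le C\vartheta_j^2$. Otherwise, $\mathbb ER_j^2=4\vartheta_j$. By Minkowski's inequality,

$$
(\mathbb EY^2)^{1/2}\le CN^{-a_0/d}\sum_j\vartheta_j^{-a_0/d}\min\big\{\vartheta_j,\sqrt{\vartheta_j}\big\}.
$$

The sum is bounded independently of $N$, because $1/2<a_0/d<1$. ∎

*Proof of the rate in Theorem 3.7.* Put $\Lambda=N\lambda_i=N^{(2a_0-a)/d}$. Let $f_0$ be the projection of $f_\star$ onto degrees $k$ with $1+k\le N^{1/d}$. Then

$$
\|f_\star-f_0\|_{L^2}\le N^{-a/d},\qquad \|f_0\|_{\mathcal H}^2/\Lambda\le CN^{-a/d}. \tag{10}
$$

Write $\Delta=\hat f-f_0$. Passing from $f_0$ to $\hat f$ changes the $i$th absolute residual by at least $\xi_i|\Delta(x_i)|-2|(f_\star-f_0)(x_i)|$. It changes the quadratic term of (8) by at least $\frac14\|\Delta\|_{\mathcal H}^2-\|f_0\|_{\mathcal H}^2$. Optimality of $\hat f$ therefore gives

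$$
\frac\delta2\|\Delta\|_{L^1}\le Z+\frac{\|f_0\|_{\mathcal H}^2}\Lambda+\frac2N\sum_i|(f_\star-f_0)(x_i)|, \tag{11}
$$

where

$$
Z=\sup_{h\in\mathcal H}\left\{\frac\delta2\|h\|_{L^1}-\frac1N\sum_i\xi_i|h(x_i)|-\frac{\|h\|_{\mathcal H}^2}{4\Lambda}\right\}.
$$

We have $\mathbb E[\xi_i|h(x_i)|]=\delta\|h\|_{L^1}$. Symmetrization, contraction and Lemma B.1 thus yield

$$
\mathbb EZ\le\mathbb E\sup_h\left\{\frac2N\sum_i\epsilon_ih(x_i)-\frac\delta2\|h\|_{L^1}-\frac{\|h\|_{\mathcal H}^2}{4\Lambda}\right\}\le\Lambda\,\mathbb EY^2\le CN^{-a/d}.
$$

Taking expectations in (11) and using (10) gives $\mathbb E\|\hat f-f_\star\|_{L^1}\le CN^{-a/d}$. ∎
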